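# The Complexity of Solving Contractive Games Is Governed by the Logarithm of the Channel Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the number of iterations that $N$ players need to come within $\epsilon$ of a Nash equilibrium (NE) when their utility information arrives over noisy channels of total capacity $C$. Nekouei, Nair, Alpcan and Evans proved a lower bound of order $N\ln(1/\epsilon)/C$ for every computation model. We show that the capacity enters only through its logarithm, even if the best-response map is a contraction in the maximum norm. For these games, as $\epsilon\to0$ and then $C\to\infty$, the complexity is asymptotically equal to $(N-1)\ln(1/\epsilon)/\ln C$. For Gaussian channels with signal-to-noise ratio at least one and contraction factor $\lambda\ge1/2$, we determine the coefficient of $\ln(1/\epsilon)$ up to powers of $\ln N$: it is $\min\{1/(1-\lambda),\,N/\ln(N+C)\}$. The lower bounds hold for arbitrary uplink noise, and the matching algorithms use noiseless uplinks.

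## I. Introduction

### A. Motivation

A distributed Nash seeking algorithm has two tasks. It must discover the NE from utility functions that are held separately, and it must deliver the NE to the players.

Nekouei, Nair, Alpcan and Evans [1, Theorem 1] quantified the second task. Let $\mathcal M_{2\epsilon}(\mathcal S)$ be the $2\epsilon$-packing number of the action set, and let $C$ be the total downlink capacity in nats. To reach accuracy $\epsilon$ with probability $1-\delta$, the number of iterations must satisfy

$$T\ \ge\ \frac{(1-\delta)\ln \mathcal M_{2\epsilon}(\mathcal S)-\ln 2}{C}. \tag{1}$$

The numerator is about $(1-\delta)N\ln(1/\epsilon)$. Thus (1) allows the running time to fall in inverse proportion to the capacity. At a fixed signal-to-noise ratio (SNR) per link, it also allows the coefficient of $\ln(1/\epsilon)$ to be independent of $N$. We show that the first task rules out both possibilities.

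### B. Related Work

The journal version [2] of [1] also bounds the complexity through the Kolmogorov capacity and the total channel capacity. Bit counts of the same order for convex optimization go back to [3]. The papers [4], [5] prove round lower bounds for distributed optimization and saddle problems under structural restrictions on the algorithm.

Exponential communication lower bounds are known for Brouwer fixed points and general games [6]–[8]. They do not apply to contractions. For maximum-norm contractions, Chen, Li and Yannakakis [9], [10] showed that $O(N\ln(1/\epsilon))$ queries find an approximate fixed point. In query models, it is classical that parallel search gives only a logarithmic speed-up [11]. Query lower bounds do not suffice here, because a message may be any functional of an entire utility function.

Our lower bound uses pointer jumping on a tree (see, e.g., [12]) and the idea of Nisan and Wigderson [13] of disclosing one pointer per round.

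### C. Contributions

First, we prove a non-asymptotic lower bound for contractive games in which $C$ appears only inside a logarithm (Theorem 1). Its main ingredient is a pointer-jumping bound with three properties: it holds at arbitrary depth, it assumes only an average information constraint, and it needs a branching factor only nearly linear in $C$. The first property allows $\epsilon\to0$ with $N$ fixed, and the last gives the sharp constant.

Second, we give algorithms (Theorem 2) which match the bound exactly at high capacity (Corollary 1). For Gaussian channels with SNR at least one, they match it up to powers of $\ln N$ (Corollary 2).

Finally, we show that the unrestricted class considered in [1] has infinite complexity (Theorem 3). Some restriction such as contractivity is therefore needed for a finite answer.

Section II describes the model, Section III states the results, Section IV proves them, and Section V concludes.

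## II. System Model

### A. Game-theoretic Set-up

There are $N\ge2$ players, and the action set is $\mathcal S=[0,1]^N$. Player $i$ has utility $u_i(x^i,x^{-i})$. As in [1], $\mathcal G$ denotes the class of all such games that have a NE.

**Definition 1.** For $\lambda\in(0,1)$, a game belongs to $\mathcal G^\lambda$ if each player has a unique best response $f_i(x)$, depending only on $x^{-i}$, and $f=(f_1,\dots,f_N)$ satisfies
$$\|f(x)-f(y)\|_\infty\le\lambda\|x-y\|_\infty .$$

This class includes the diagonally dominant games, in which $\partial^2_{ii}u_i<0$ and $\sum_{j\ne i}|\partial^2_{ij}u_i|\le\lambda|\partial^2_{ii}u_i|$. Each game in $\mathcal G^\lambda$ has a unique NE $x^\star$. With $\kappa=1/(1-\lambda)$, the triangle inequality gives

$$\kappa^{-1}\|x-x^\star\|_\infty\le\|f(x)-x\|_\infty\le2\|x-x^\star\|_\infty. \tag{2}$$

### B. Communication Model and Nash Seeking Algorithms

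We use the general computation model of [1]. At time $k$, the players send their actions to the system nodes over additive-noise uplinks. The utility system node of player $i$ computes
$$y_k^i=\mathcal O_{k,i}(\hat X_{1:k},u_i),$$
where $\hat X_{1:k}$ denotes the actions that this node has received and $\mathcal O_{k,i}$ is an arbitrary functional. We call $(\mathcal O_{k,i})_k$ *encoder $i$*.

Player $i$ receives $\hat y_k^i=y_k^i+V_k^i$. It may also receive noisy constraint values, which are computed without reference to the utilities. An algorithm selects each player's next action from that player's history.

### C. The Complexity Criterion

For a class $\mathcal G'$, let $T^\star_{\epsilon,\delta}(\mathcal G')$ be the least $T$ for which some computation model and algorithm achieve the following. Every game in $\mathcal G'$ has a NE $x^\star$ with
$$\Pr(\|x_{T+1}-x^\star\|_2\ge\epsilon)\le\delta .$$
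Since we minimize over computation models, our lower bounds hold for each model in [1]. We write $\underline\tau$ and $\overline\tau$ for the lower and upper limits of $T^\star_{\epsilon,\delta}(\mathcal G^\lambda)/\ln(1/\epsilon)$ as $\epsilon\to0$.

### D. Modeling Assumptions

All noise terms are independent. For each $i$, the $V_k^i$ are identically distributed with zero mean and finite variance. The vector $Y_k=(y_k^i)_i$ satisfies $\mathsf E\|Y_k\|_2^2\le\alpha$ for every game and every $k$. The total downlink capacity is
$$C=\sup_{\mathsf E\|Y\|_2^2\le\alpha}\mathsf I(Y;\hat Y),$$
and we assume that it is finite. Throughout, $0<\epsilon<1/2$ and $0<\delta<1$.

## III. Results and Discussions

### A. General Uplink and Downlink Channels

For $\xi\in(0,1)$, define

$$\Gamma=\frac{1600N^2(2+C)}{\xi^2}\ln\frac{N(2+C)}{\xi},\qquad K_0=\left\lfloor\frac{N}{1+\lceil\log_2\Gamma\rceil}\right\rfloor, \tag{3}$$

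$$\nu=\min\left\{\frac{\ln\Gamma}{N-1}+\ln4,\ \ \frac{\ln(4K_0)}{K_0}\right\},$$

where the second entry is omitted if $K_0=0$.

**Theorem 1.** Let $\lambda,\zeta\in(0,1)$ and take $\xi=\zeta(1-\delta)$. For arbitrary uplink and downlink noise laws,
$$T^\star_{\epsilon,\delta}(\mathcal G^\lambda)\ \ge\ (1-\zeta)\left\lfloor\frac{\ln(1/2\epsilon)}{\ln(1/\lambda)+\nu}\right\rfloor .$$

*Proof:* See Subsection IV-A.

To interpret the bound, take $\zeta=1/2$ and let constants depend on $\delta$. Then $\ln\Gamma=O(\ln(N+C))$. Using the second entry of $\nu$ when $K_0\ge1$, and the first when $K_0=0$, we obtain

$$\nu=O\!\left(\frac{\ln N\,\ln(N+C)}{N}\right). \tag{4}$$

Hence, for $\lambda\ge1-1/N$ and all small $\epsilon$,
$$T^\star_{\epsilon,\delta}(\mathcal G^\lambda)=\Omega\!\left(\frac{\ln\mathcal M_{2\epsilon}(\mathcal S)}{\ln N\,\ln(N+C)}\right).$$
At a fixed SNR per Gaussian link, $C$ is proportional to $N$, and this exceeds (1) by a factor of order $N/\ln^2N$.

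The bound (1) also holds for $\mathcal G^\lambda$, because the hard games of [1] can be chosen with constant best responses. It remains the better bound at low capacity. For small $\epsilon$, Theorem 1 is stronger once $C$ exceeds a constant multiple of $N\ln(1/\lambda)+\ln^2N$.

### B. Noiseless Uplink Channels

In this subsection, every encoder receives all actions without noise.

**Theorem 2.** Let $\zeta\in(0,1)$. Suppose that the integers $B,n\ge1$ satisfy

$$\sum_{i=1}^N\Pr\left(\Big|\frac1n\sum_{k=1}^nV_k^i\Big|\ge2^{-B}\sqrt{\alpha/N}\right)\le\frac{\zeta\delta}{4}. \tag{5}$$

Let $s$ be the largest integer with $s^{N-1}\lceil\log_2s\rceil\le B$, and put
$$R=\max\left\{\ln\frac2{1+\lambda},\ \ \ln\frac{s}{4\kappa},\ \ \frac{\ln\max\{2,B/N\}}{3N}\right\}.$$
Then
$$\overline\tau\le\frac{n}{1-\zeta}\left(\frac1R+\frac1{B\ln2}\right).$$

*Proof:* See Subsection IV-B.

Condition (5) lets each link carry $B$ bits reliably in $n$ uses. As the model permits, the algorithms use unrestricted local computation.

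**Corollary 1.** Fix $N$, $\lambda$, $\delta$ and downlink noise laws with finite differential entropy. As $\alpha\to\infty$, we have $C\to\infty$ and
$$\underline\tau\ \sim\ \overline\tau\ \sim\ \frac{N-1}{\ln C}.$$

*Proof:* See Subsection IV-C.

In comparison, (1) gives $\underline\tau\ge(1-\delta)N/C$. By Corollary 1, halving the running time at high capacity requires squaring the capacity. The leading constant depends on neither $\lambda$ nor $\delta$.

**Corollary 2.** Let the downlink noise be Gaussian with variance $\sigma^2$, let $\mathrm{snr}=\alpha/(N\sigma^2)\ge1$, and let $\lambda\ge1/2$. Put
$$\mu=\min\left\{\frac1{1-\lambda},\ \frac N{\ln(N+C)}\right\}.$$
There are positive constants $c_1,c_2,c_3$, depending only on $\delta$, such that
$$\frac{c_1\,\mu}{\ln N}\le\underline\tau\le\overline\tau\le c_2\,\mu\ln^2N .$$
If $\ln\mathrm{snr}\ge c_3N^2$, the factor $\ln^2N$ can be dropped.

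*Proof:* See Subsection IV-D.

### C. The Class of All Games

**Theorem 3.** If $4\epsilon<1-\delta$, then $T^\star_{\epsilon,\delta}(\mathcal G)=\infty$.

*Proof:* See Subsection IV-E.

This is a simple by-product of the proof of Theorem 1. It uses the fact that $\mathcal G$ imposes no regularity on the utilities.

## IV. Derivations of Results

### A. Proof of Theorem 1

The proof has three steps. We construct games whose NE records a path in a tree. We then reduce Nash seeking to finding that path. Finally, we show that each iteration uncovers little more than one level.

#### 1) A family of contractive games

Fix a depth $D\ge1$. For each level $j\le D$ and player $i$, take a finite alphabet $\Sigma_j^i$ such that

$$\prod_{l\ne i}|\Sigma_j^l|\ge\Gamma\qquad\text{for all }i,j. \tag{6}$$

Put $\Sigma_j=\prod_i\Sigma_j^i$. A *node* of depth $j$ is an element of $\Sigma_1\times\dots\times\Sigma_j$, and nodes of depth $D$ are *leaves*.

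The *table* $H^i$ assigns a symbol $H^i(v)\in\Sigma^i_{j+1}$ to every node $v$ of depth $j<D$. All entries of all tables are independent and uniform. The *true path* $Z=(Z_1,\dots,Z_D)$ is defined by
$$Z_j^i=H^i(Z_1,\dots,Z_{j-1}).$$

A *word* of player $i$ is a sequence $z^i\in\prod_j\Sigma_j^i$. Given the other players' words $z^{-i}$, define the word $z^i=F_i(z^{-i})$ recursively by $z_j^i=H^i(z_1,\dots,z_{j-1})$. The map $F_i$ depends only on $H^i$. Induction on the level gives two facts.

- If two inputs of $F_i$ first differ at level $j$, the outputs agree up to and including level $j$.
- The true path is the only solution of the system $z^i=F_i(z^{-i})$, $1\le i\le N$.

We now specify the alphabets. Take disjoint groups $I_0,\dots,I_{K-1}$ of $g$ players each. Set $\Sigma_j^i=\{0,\dots,Q-1\}$ if $i\in I_{j\bmod K}$, and $\Sigma_j^i=\{0\}$ otherwise. According to which entry attains the minimum in $\nu$, choose

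- (a) $K=1$, $g=N$, $Q=\lceil\Gamma^{1/(N-1)}\rceil$; or
- (b) $K=K_0$, $g=1+\lceil\log_2\Gamma\rceil$, $Q=2$.

In both cases $Q^{g-1}\ge\Gamma$, so (6) holds. Let $\rho=\lambda e^{-\nu}$, and encode words as actions by
$$\phi_i(z^i)=\frac{1-\rho^K}{Q-1}\sum_{j=1}^D\rho^{j-1}z_j^i\ \in[0,1].$$

The levels at which a player can have a nonzero symbol are $K$ apart. Therefore, if $z^i$ and $\tilde z^i$ first differ at level $j$,
$$\frac{1-Q\rho^K}{Q-1}\,\rho^{j-1}\le|\phi_i(z^i)-\phi_i(\tilde z^i)|\le\rho^{j-1}.$$
In case (a), $\rho\le e^{-\nu}\le1/(2Q)$, so the fraction on the left is at least $1/(2Q)\ge e^{-\nu}$. In case (b), $\rho^K\le1/(4K)$, so it is at least $1-1/(2K)\ge e^{-1/K}\ge e^{-\nu}$. Thus

$$e^{-\nu}\rho^{j-1}\le|\phi_i(z^i)-\phi_i(\tilde z^i)|\le\rho^{j-1}. \tag{7}$$

On the finite set of encoded profiles, define
$$f_i\big((\phi_l(z^l))_{l\ne i}\big)=\phi_i\big(F_i(z^{-i})\big).$$
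Suppose two inputs first differ at level $j$. By (7), their distance in the maximum norm is at least $e^{-\nu}\rho^{j-1}$. Their images differ by at most $\rho^j=\lambda e^{-\nu}\rho^{j-1}$. Hence $f_i$ is $\lambda$-Lipschitz on this set.

Extend $f_i$ by McShane's formula [14],
$$x\mapsto\min_y\{f_i(y)+\lambda\|x^{-i}-y\|_\infty\},$$
where $y$ ranges over the encoded profiles, and clip the result to $[0,1]$. This keeps the Lipschitz constant and the prescribed values. Finally, set
$$u_i(x)=-\tfrac12\big(x^i-f_i(x)\big)^2 .$$
The resulting game belongs to $\mathcal G^\lambda$. Each $u_i$ depends only on $H^i$, and the NE is $\phi(Z)=(\phi_i(Z^i))_i$.

#### 2) Reduction to finding the true path

**Lemma 1.** Let $\xi\in(0,1)$, and let the alphabets satisfy (6) with $\Gamma$ as in (3). Suppose that each $u_i$ is a function of $H^i$. Let $T<D$, and let $\mathcal E\subseteq\Sigma_D$ be a set determined by the output $x_{T+1}$, with $|\mathcal E|\le\theta|\Sigma_D|$. Then
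$$\Pr(Z_D\in\mathcal E)\le2\theta+\frac\xi2+\frac{\xi T}{D-T}.$$

We first deduce the theorem. Take $D=\lfloor\ln(1/2\epsilon)/\ln(1/\rho)\rfloor$. Suppose that an algorithm succeeds in $T$ iterations. We may assume $T<D$, since otherwise there is nothing to prove.

By (7), the encodings of distinct leaves are at distance at least $e^{-\nu}\rho^{D-1}\ge\rho^D\ge2\epsilon$. So, with probability at least $1-\delta$, the encoded leaf nearest to $x_{T+1}$ is $Z$. Let $\mathcal E$ consist of the last entry of that nearest leaf. We can take $\theta=1/\Gamma\le\xi/4$, and Lemma 1 gives
$$1-\delta\le\xi+\frac{\xi T}{D-T}=\frac{\xi D}{D-T}.$$
Since $\xi=\zeta(1-\delta)$, it follows that $T\ge(1-\zeta)D$, as claimed.

#### 3) A genie-aided proof of Lemma 1

For a random variable $X$ with values in a set of size $m$, call $\Delta(X)=\ln m-\mathsf H(X)$ its *deficit*. This is the Kullback–Leibler distance of its law from the uniform law. We need two inequalities.

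First, for any function $h$ with $0\le h\le h_{\max}$,

$$\mathsf E\,h(X)\le\frac2m\sum_wh(w)+\Delta(X)\,h_{\max}. \tag{8}$$

Indeed, $t\le2+(t\ln t-t+1)$ for all $t\ge0$. Taking $t=m\Pr(X=w)$ gives $\Pr(X=w)\le2/m+e_w$, where the numbers $e_w$ are nonnegative and sum to $\Delta(X)$.

Second, let $H_v^i$ be the part of $H^i$ at $v$ and its descendants. For a non-leaf $v$, consider any law of $H_v^i$. Write the children of $v$ as $v(z,w)$, where $z$ is the symbol of player $i$ and $w$ collects the other symbols. Let $\bar a(w)$ be the deficit of $H^i_{v(z,w)}$ given $H^i(v)=z$, averaged over the law of $H^i(v)$. For fixed $z$, these subtrees are disjoint. The chain rule and subadditivity of entropy therefore give

$$\sum_w\bar a(w)\le\Delta(H_v^i)-\Delta(H^i(v)). \tag{9}$$

**The genie.** Put
$$\Lambda=\frac{N(2+C)}{\xi}\ge4,\qquad\eta=\frac{\xi}{100N^2\ln\Lambda},\qquad\text{so that}\quad\Gamma=\frac{16(2+C)}{\xi\eta}.$$

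Let $\omega$ collect the uplink noise, the noise in the constraint values, and any randomization. Let $G^i=(H^i,V^i_{1:T})$. Then $\hat y_k^i$ is a function of $\omega$, $\hat Y_{1:k-1}$ and $G^i$. The output is a function of $\omega$ and $\hat Y_{1:T}$.

A genie, who does not influence the algorithm, keeps a *record* and a *current node* $v$. Initially the record is $\omega$ and $v$ is the root. Let $a_i$ be the deficit of $H_v^i$ under its conditional law given the realized record. We use the following terms.

- To *advance* is to append $(H^i(v))_i$ to the record and move $v$ to the corresponding child.
- The state is *clean* if $\max_ia_i\le\eta$. At a leaf all deficits vanish, so the state is clean.
- To *clean* is to advance until the state is clean.

In round $k=1,\dots,T$, the genie first advances once, unless $v$ is a leaf, and cleans. Then, for $i=1,\dots,N$ in turn, it appends $\hat y_k^i$ and cleans.

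Each appended symbol or message is a function of the earlier record and a single $G^i$. The earlier record also determines which item comes next. By induction, $G^1,\dots,G^N$ remain conditionally independent given the record.

Define
$$\psi(t)=4\ln(1+t/\eta),\qquad\Phi=4\min_i\sum_{l\ne i}a_l+\sum_i\psi(a_i).$$
The potential $\Phi$ is a nonnegative, nondecreasing, concave function of $(a_1,\dots,a_N)$, and it starts at zero. Primes denote values after a step.

**Effect of an advance.** Condition on the record. Let $d_i$ be the deficit of $H^i(v)$, and put $d_{-i}=\sum_{l\ne i}d_l$. The other players' symbols at $v$ are independent of $G^i$ and have joint deficit $d_{-i}$. By (6), (8) and (9),
$$\mathsf E\,a_i'\le\min\{1,\ 2/\Gamma+d_{-i}\}\,(a_i-d_i).$$
By Jensen's inequality, no term of $\Phi$ increases in expectation.

Suppose now that the state is not clean. Choose $i$ with the largest $a_i$. Then $a_i>\eta$, and $i$ attains the minimum in $\Phi$.

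- If $d_{-i}\ge1/4$, then $\sum_{l\ne i}\mathsf E a_l'\le\sum_{l\ne i}a_l-1/4$. The first term of $\Phi$ falls by at least $1$ in expectation.
- If $d_{-i}<1/4$, then $\mathsf Ea_i'\le a_i/2$, because $\Gamma\ge8$. The term $\psi(a_i)$ falls in expectation by at least $\psi(a_i)-\psi(a_i/2)\ge4\ln(4/3)>1$.

Thus every advance made during cleaning lowers $\Phi$ by at least $1$ in expectation.

**Effect of a message.** The genie appends $\hat y_k^i$ in a clean state, and this changes only $a_i$. Let $\iota_i$ be the mutual information between $\hat y_k^i$ and player $i$'s table on the current subtree, given the realized record at that moment. Then $\mathsf Ea_i'=a_i+\iota_i$.

After the step, the first term of $\Phi$ is at most $4\sum_{l\ne i}a_l\le4N\eta$. Since $\psi$ is concave and subadditive, the expected increase of $\Phi$ is at most

$$4N\eta+\psi(\iota_i). \tag{10}$$

**Bounding $\iota_i$.** Let $\Pi$ and $v$ be the record and the node at the start of round $k$. This state is clean. Let $J_i$ be the mutual information between $H^i$ and $\hat y_k^i$ given the realized $\Pi$.

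Write $H=(H^i)_i$. The noise at time $k$ is independent of $(H,\Pi)$, and this pair determines $Y_k$. Conditional independence and data processing give

$$\sum_i\mathsf EJ_i=\mathsf I(H;\hat Y_k\mid\Pi)\le\mathsf I(Y_k;\hat Y_k)\le C. \tag{11}$$

Fix $\Pi$. If $v$ is a leaf, then $\iota_i=0$. Otherwise, condition also on the first advance of the round leading to $v'=v(z,w)$.

Consider the items appended after this advance and before $\hat y_k^i$, together with the subtable appearing in $\iota_i$. They are all functions of $H^i_{v'}$ and $G^{-i}=(G^l)_{l\ne i}$. By the chain rule, the conditional mean of $\iota_i$ is at most
$$\mathsf I(\hat y_k^i;H_{v'}^i,G^{-i})=\mathsf I(\hat y_k^i;H^i_{v'}).$$
Both informations are computed under the present conditioning. They are equal because $G^{-i}$ is independent of $G^i$, and $\hat y_k^i$ is a function of $G^i$ and $\Pi$. The right-hand side is at most the mean deficit of $H^i_{v'}$ given $\hat y_k^i$.

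Average this mean deficit over $z$, and call the result $\tilde a(w)$. Thus $\mathsf E[\iota_i\mid\Pi,w]\le\tilde a(w)$. Apply (9) to the law of $H_v^i$ given $(\Pi,\hat y_k^i)$, and average over $\hat y_k^i$. Since $w$ is independent of $G^i$ given $\Pi$, this yields
$$\sum_w\tilde a(w)\le\eta+J_i .$$

Given $\Pi$, the deficit of $w$ is at most $N\eta$. Jensen's inequality, (8) and the bound $\psi(t)\le4t/\eta$ now give

$$\mathsf E[\psi(\iota_i)\mid\Pi]\le\frac{8(\eta+J_i)}{\Gamma\eta}+N\eta\,\psi(\eta+J_i). \tag{12}$$

**Counting the advances.** By (10)–(12) and Jensen's inequality, the messages of one round raise $\Phi$ in expectation by at most
$$\frac{8(N\eta+C)}{\Gamma\eta}+4N^2\eta\big(1+\ln(2+C/\eta)\big).$$
The first summand is at most $\xi/2$. Also,
$$2+C/\eta\le100N\Lambda\ln\Lambda\le50\Lambda^3\le\Lambda^6,$$
so the second summand is at most $28N^2\eta\ln\Lambda<\xi/2$.

Let $M$ be the total number of advances made during cleaning. The number of steps is bounded and the final potential is nonnegative, so $\mathsf EM\le\xi T$. The final node has depth at most $T+M$. By Markov's inequality, it is a leaf with probability at most $\xi T/(D-T)$.

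Suppose the final node $v$ is not a leaf. Then $Z_D$ is a function of $(H_v^i)_i$, and it would be uniform if these tables were uniform. The final state is clean, so data processing shows that the conditional deficit of $Z_D$ is at most $N\eta\le\xi/2$. The record determines $\mathcal E$. By (8), the conditional probability that $Z_D\in\mathcal E$ is at most $2\theta+\xi/2$. This proves Lemma 1 and Theorem 1. ∎

### B. Proof of Theorem 2

#### 1) Error-free links

Assume first that each encoder can send $B$ error-free bits per step. Each player repeats the received bits, coded as its next action, so that all encoders learn all messages.

In a first phase, the encoders find a common point within $\epsilon'=\epsilon/(3\sqrt N)$ of $x^\star$ in the maximum norm. In a second phase, encoder $i$ sends coordinate $i$ of this point to player $i$ with accuracy $\epsilon'$. The final Euclidean error is less than $\epsilon$.

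The second phase takes $\ln(1/\epsilon)/(B\ln2)+O(1)$ steps, where $O(1)$ is independent of $\epsilon$. We give three protocols for the first phase, one for each entry of $R$. The best of them takes at most $\ln(1/\epsilon)/R+O(1)$ steps. All choices below are made by fixed rules known to every encoder.

*Signs.* Suppose that $\|x^\star-c\|_\infty\le r$ is known. Encoder $i$ reports whether $f_i(c)\ge c^i$. If so, coordinate $i$ of $x^\star$ lies in $[c^i-\lambda r,\,c^i+r]$. Otherwise it lies in $[c^i-r,\,c^i+\lambda r]$. The radius is multiplied by $(1+\lambda)/2$.

*Tables.* Suppose that $x^\star$ lies in a known box in $\mathcal S$ with sides at most $2r$. Let $\bar f$ be $f$ clipped to this box. It is a $\lambda$-contraction with fixed point $x^\star$.

Divide every side into $s$ equal parts. Encoder $i$ sends $\bar f_i$, quantized to $s$ levels, at the $s^{N-1}$ cell centres of the other coordinates. The messages define a map $\tilde f$ within $2r/s$ of $\bar f$ on the box. Choose a point $c$ in the box with $\|\tilde f(c)-c\|_\infty\le2r/s$. Such a point exists, since $x^\star$ is one. By (2) applied to $\bar f$, we have $\|c-x^\star\|_\infty\le4\kappa r/s$. The radius is multiplied by $4\kappa/s$.

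*Pyramids.* This protocol combines the balanced pyramids of [9] with greedy deletion in the style of [15]. Put $r=\epsilon'/(6\kappa^2)$, and define
$$\mathcal R=\{y\in\mathcal S:\|y-x^\star\|_\infty\le r\},$$
$$P_i^\pm(q)=\{y\in\mathcal S:\ \pm(y^i-q^i)=\|y-q\|_\infty>2\kappa r\}.$$

If $f_i(q)\ge q^i$ and $y\in P_i^-(q)$, then
$$f_i(y)-y^i\ge(1-\lambda)\|y-q\|_\infty>2r,$$
so $y\notin\mathcal R$ by (2). Symmetrically, $f_i(q)<q^i$ excludes $P_i^+(q)$. Thus one *sign bit* from encoder $i$ excludes one of its two pyramids at $q$.

The encoders keep a set $A\supseteq\mathcal R$, initially $\mathcal S$, and repeat three steps.

1. Encoder $i$ starts with $A_i=A$. While some $q\in\mathcal S$ satisfies $\mathrm{Vol}(A_i\cap P_i^\pm(q))>\mathrm{Vol}(A)/B$ for both signs, it records its sign bit at $q$ and deletes the excluded pyramid from $A_i$. This happens fewer than $B$ times, so the bits fit in one message. All encoders then compute $A'=\bigcap_iA_i$.

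2. Choose $q\in\mathcal S$ such that $\mathrm{Vol}(A'\cap P_i^+(q))=\mathrm{Vol}(A'\cap P_i^-(q))$ for every $i$, and call this common value $m_i$. The difference of the two volumes is continuous in $q$. It is nonnegative on the face $q^i=0$ and nonpositive on the face $q^i=1$. The Poincaré–Miranda theorem [16] states that $N$ such functions have a common zero, so $q$ exists. Each encoder sends its sign bit at $q$.

3. Encoder $i$ reports whether $|f_i(q)-q^i|\le6\kappa r$. If this holds for all $i$, then $\|q-x^\star\|_\infty\le\epsilon'$ by (2), and the phase ends. Otherwise $\|q-x^\star\|_\infty>3\kappa r$, so the cube of radius $2\kappa r$ about $q$ misses $\mathcal R$. Delete this cube and the $N$ excluded pyramids from $A'$ to obtain the next $A$.

The stopping rule in step 1 gives $m_i\le\mathrm{Vol}(A)/B$. The pyramids at $q$ overlap only in null sets, so $2\sum_im_i\le\mathrm{Vol}(A)$. Hence the next set has volume at most
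$$\sum_im_i\le\min\{1/2,\,N/B\}\,\mathrm{Vol}(A).$$
Since $\mathrm{Vol}(\mathcal R)\ge r^N$, the phase ends within $3+3N\ln(1/r)/\ln\max\{2,B/N\}$ steps.

#### 2) Noisy links

Use $2^B+1$ equally spaced inputs in $[-\sqrt{\alpha/N},\sqrt{\alpha/N}]$. They represent the $2^B$ messages and an extra symbol, "erase". This respects the power constraint. Each symbol is repeated $n$ times, and the player decodes the average and echoes the result. By (5), a block of $n$ iterations contains a decoding error with probability at most $\zeta\delta/4$.

We correct errors by rewinding, as in [17]. Extend the first-phase protocol by dummy steps, and define it arbitrarily on impossible histories. The encoders keep a common stack of decoded message vectors.

Encoder $i$ sends "erase" if one of its entries on the stack differs from what the protocol prescribes given the entries below it. Otherwise it sends its next message. If any "erase" is decoded, the top vector, if there is one, is removed. Otherwise the decoded vector is pushed.

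Consider the length of the correct prefix of the stack minus the number of vectors above it. This quantity rises by one in an error-free block and falls by at most one in any other block. Hence $\lceil T_0/(1-\zeta)\rceil$ blocks simulate $T_0$ steps, unless more than a fraction $\zeta/2$ of the blocks contain errors. By Markov's inequality, that event has probability at most $\delta/2$.

In the second phase, each encoder and its player run the same scheme on a stack of their own. The same estimate covers all links together. The total failure probability is at most $\delta$, and the theorem follows. ∎

### C. Proof of Corollary 1

The maximum-entropy bound gives $C\le\frac N2\ln\alpha+O(1)$. Gaussian inputs give the reverse inequality, since adding independent noise does not decrease differential entropy.

Fix $\zeta$. Then $\ln\Gamma\sim\ln C$, and Theorem 1 yields
$$\underline\tau\ge(1-\zeta-o(1))\,\frac{N-1}{\ln C}.$$

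For the upper bound, take $n=1$ and $B=\lfloor\frac14\log_2\alpha\rfloor$. By Chebyshev's inequality, (5) holds for large $\alpha$. Moreover, $(N-1)\ln s\sim\ln B\sim\ln C$ and $1/B=o(1/\ln C)$. Theorem 2 yields
$$\overline\tau\le\frac{1+o(1)}{1-\zeta}\cdot\frac{N-1}{\ln C}.$$
Letting $\zeta\to0$ completes the proof. ∎

### D. Proof of Corollary 2

Here $C=\frac N2\ln(1+\mathrm{snr})$. Take $\zeta=1/2$. The lower bound follows from Theorem 1, (4) and $\ln(1/\lambda)\le2/\kappa$.

Suppose that $\ln\mathrm{snr}\ge c_3N^2$, with $c_3$ large. Take $n=1$ and $B=\lfloor\frac14\log_2\mathrm{snr}\rfloor\ge N^2$. The left side of (5) is at most $N/\sqrt{\mathrm{snr}}$, so (5) holds. Also $\ln(B/N)\ge\frac12\ln B=\Omega(\ln(N+C))$. The first entry of $R$ is at least $1/(2\kappa)$. Therefore $1/R$ and $1/B$ are both $O(\mu)$.

Otherwise $\ln(N+C)=O(\ln N)$. Take $B=1$ and $n=\lceil8\ln(16N/\delta)\rceil$. The left side of (5) is at most $2Ne^{-n/8}\le\delta/8$. Theorem 2 gives
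$$\overline\tau=O(\min\{\kappa,N\}\ln N)=O(\mu\ln^2N).\qquad∎$$

### E. Proof of Theorem 3

Suppose that $T\ge1$ iterations suffice. Choose $\xi$ small, and then an integer $Q\ge\Gamma$ large, so that
$$4\epsilon+4/Q+3\xi/2<1-\delta .$$
Use the tree of depth $D=2T$ with all alphabets equal to $\{0,\dots,Q-1\}$. Encode words with the last symbol most significant:
$$\phi_i(z^i)=\sum_{j=1}^Dz_j^i\,Q^{\,j-D-1}.$$

Define $f_i$ on encoded profiles as in Subsection IV-A, set it to $0$ elsewhere, and let $u_i=-\frac12(x^i-f_i(x))^2$. Every value of $f_i$ encodes a word. Hence every NE is an encoded profile solving $z^i=F_i(z^{-i})$ for all $i$, and $\phi(Z)$ is the unique NE.

An output within $\epsilon$ of this NE confines $Z_D^1$ to at most $2\epsilon Q+2$ values. Lemma 1 with $\theta=2\epsilon+2/Q$ gives $1-\delta\le4\epsilon+4/Q+3\xi/2$, a contradiction. ∎

## V. Conclusion

For contractive games, the downlink capacity reduces the complexity of Nash seeking only logarithmically. At high capacity and with noiseless uplinks, the complexity is asymptotically $(N-1)\ln(1/\epsilon)/\ln C$. At a fixed Gaussian SNR, its coefficient of $\ln(1/\epsilon)$ is nearly linear in $N$ when $\lambda\ge1-1/N$. Two questions remain open: the exact powers of $\ln N$ in Corollary 2, and matching algorithms for noisy, power-limited uplinks.

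## References

[1] E. Nekouei, G. N. Nair, T. Alpcan, and R. J. Evans, "Lower bounds on the complexity of solving two classes of non-cooperative games," arXiv:1701.06717, 2017.

[2] E. Nekouei, G. N. Nair, T. Alpcan, and R. J. Evans, "Sample complexity of solving non-cooperative games," *IEEE Trans. Inf. Theory*, 2020.

[3] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[4] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900, 2015.

[5] R. Luo, A. Rodomanov, and S. U. Stich, "Efficient gradient methods for distributed saddle problems," arXiv:2605.18604, 2026.

[6] T. Roughgarden and O. Weinstein, "On the communication complexity of approximate fixed points," *Proc. FOCS*, 2016.

[7] Y. Babichenko and A. Rubinstein, "Communication complexity of approximate Nash equilibria," arXiv:1608.06580, 2016.

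[8] A. Ganor, Karthik C. S., and D. Pálvölgyi, "On communication complexity of fixed point computation," arXiv:1909.10958, 2019.

[9] X. Chen, Y. Li, and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," arXiv:2403.19911, 2024.

[10] X. Chen, Y. Li, and M. Yannakakis, "A decomposition theorem and a simple algorithm for contraction fixed points," arXiv:2611.01302, 2026.

[11] M. Snir, "On parallel searching," *SIAM J. Comput.*, 1985.

[12] A. Chakrabarti and A. Wirth, "Incidence geometries and the pass complexity of semi-streaming set cover," arXiv:1507.04645, 2015.

[13] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[14] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, 1934.

[15] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, 1982.

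[16] W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly*, 1997.

[17] L. J. Schulman, "Communication on noisy channels: A coding theorem for computation," *Proc. FOCS*, 1992.
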